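# Distributed Serving with Mobile Servers at Additive Overhead: The Sequential Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed serving with mobile servers (DSMS), $k$ identical servers must visit the processors that request them, and every message is charged the distance it travels. If each request is invoked only after the previous one has been served, this is the distributed $k$-server problem of Bartal and Rosén. We give a randomized asynchronous protocol for this sequential case. Against an oblivious adversary, its competitive ratio is $O(k+\log^{O(1)}(n\Delta))$ on every network with $n$ processors, edge weights at least $1$, and diameter $\Delta$. The cost includes all messages and all server movements.

Asynchronous protocols need ratio $\Omega(k)$ already on the complete graph. Hence, for polynomially bounded weights, the optimal worst-case ratio is $\Theta(k)$ once $k$ exceeds a fixed power of $\log n$. In this range, the lack of central control costs only a constant factor over the best deterministic centralized ratio.

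## 1 Introduction

A network of $n$ processors shares $k$ identical mobile servers. A processor that invokes a request must obtain one of them. Nobody else knows about the request until a message is sent, so a protocol pays both for moving servers and for deciding which server to move.

Ghodselahi, Kuhn, and Turau [GKT19] call this problem *distributed serving with mobile servers*. They obtain competitive ratio $O(\log n)$ when all requests are simultaneous. For sequential requests, they derive from Bartal and Rosén [BR97] a lower bound of $\Omega(\max\{k,\log n/\log\log n\})$ against adaptive online adversaries.

The two terms of this bound have different causes. The first is the price of choosing the wrong server, and the second is the price of locating a server. It is natural to expect them to multiply, since every wrongly chosen server must also be located. Running a protocol on a random hierarchically well-separated tree (HST) gives such a product, because the embedding multiplies the ratio by $\log n$. We show that for sequential requests the two prices can be added.

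**Carousel protocol:** The protocol maintains up to $2k$ virtual *stations*, and makes sure that the current request is at a station. Because there are spare stations, they move only a polylogarithmic factor more than the offline servers. We can therefore afford expensive bookkeeping whenever a station moves.

The real servers move much more often, and these moves use no location service. A request follows cyclic routes, called *rings*, which are cut from minimum spanning trees of the stations. Local counters, called *clocks*, decide which ring it takes next. The main invariant bounds the clocks from above. Since lowering a clock cannot violate it, any part of the structure can be discarded and rebuilt at a cost that depends only on that part.

### 1.1 Our Contribution

The model is given in Section 2. As usual, the competitive ratio allows an additive constant that does not depend on the requests.

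**Theorem 1.1.** *There is an absolute constant $c$ such that the following holds. Consider a network with $n$ processors, edge weights at least $1$, and diameter $\Delta$, and let $1\le k<n$. For sequential requests, the randomized asynchronous protocol Carousel has competitive ratio*
$$O\big(k+\log^{c}(n\Delta)\big)$$
*against an oblivious adversary. Every message and every server movement is charged the distance it travels.*

The lower bound of [GKT19] uses an adaptive adversary. For completeness, we include a short argument for oblivious adversaries.

**Theorem 1.2.** *On the complete graph with unit weights and $n>k$ processors, every randomized asynchronous protocol has competitive ratio at least $\lfloor k/4\rfloor/2$ against an oblivious adversary, even for sequential requests.*

**Corollary 1.3.** *Let $\log^c n\le k<n$. For sequential requests and oblivious adversaries, the optimal worst-case ratio of randomized asynchronous protocols on $n$-processor networks with polynomially bounded weights is $\Theta(k)$.*

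To our knowledge, no $O(k)$-competitive protocol for general networks was known in this range. Theorem 1.1 does not cover requests that overlap in time, and it does not give a deterministic protocol. The exponent $c$ is large and has not been optimized. For $k<\log^c n$, a polylogarithmic gap to the lower bounds remains.

### 1.2 Further Related Work

**Distributed $k$-server and queuing:** The closest earlier work is [BR97]. It translates deterministic centralized algorithms into distributed ones, and obtains ratios polynomial in $k$ on lines, trees, and rings. For $k=1$, the Arrow protocol on a random HST is $O(\log n)$-competitive, even for overlapping requests [GK17]. Upper and lower bounds for locating a single mobile object appear in [AP95, AKRS94].

**Centralized $k$-server:** No deterministic algorithm has ratio below $k$ [MMS90]. The work function algorithm achieves $2k-1$ [KP95], and a recent preprint shows that it achieves $k$ [CKZ26]. Randomized algorithms achieve polylogarithmic ratios [BBMN15, BCLLM18], and a recent preprint gives $O(\log^2k)$ on all metrics [OAI26]. These algorithms see every request for free.

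**Ideas that we borrow:** Traversing each spanning-tree edge with frequency inversely proportional to its length is the idea of the traversal algorithm of Borodin, Linial, and Saks [BLS92]. Random walks play a similar role in [CDRS93]. Our walk is a weighted rotor-router walk [PDDK96], and Lemma 3.5 follows the pattern of the least action principle for sandpiles [FLP10]. The potential of Section 5.1 is a discrete relative of the entropy potentials of [BCLLM18]. Rebuilding a structure after a fixed fraction of it has changed is a standard technique.

## 2 Model, Problem Statement, and Preliminaries

### 2.1 Communication Model

The network is a connected graph with node set $V$, edge weights at least $1$, shortest-path metric $d$, and diameter $\Delta$. All nodes know the graph. A message from $u$ to $v$ costs $d(u,v)$, regardless of its length. This is an upper bound on the latency cost used in [GKT19]. Local computation is free.

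Communication is reliable and *asynchronous*: delays are arbitrary, and a node acts only when it invokes a request or receives a message. The clocks of our protocol are variables and have no connection to physical time.

### 2.2 The Sequential DSMS Problem

The $k$ servers start at distinct nodes. A request is served when a server is at the requesting node, and the next request is invoked only afterwards. Moving a server from $u$ to $v$ costs $d(u,v)$.

Let $\mathrm{OPT}$ be the least total distance that $k$ servers must travel to serve the requests in order. A protocol is *$\alpha$-competitive* if its expected cost on every fixed request sequence is at most $\alpha\cdot\mathrm{OPT}+\beta$, where $\beta$ depends only on the network and on $k$. The one-time setup of the protocol is included in $\beta$.

We write $\tilde O(\cdot)$ to hide a factor $\log^{O(1)}(n\Delta)$.

### 2.3 HSTs and Regions

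We use the following theorem of Fakcharoenphol, Rao, and Talwar [FRT04]. There is a random HST with leaf set $V$ whose leaf distances $d_T$ form an ultrametric with $d\le d_T$ and $\mathbb E[d_T(u,v)]=O(\log n)\,d(u,v)$. Replacing $d_T$ by $\min\{d_T,\Delta\}$ preserves these properties, so we assume $d_T\le\Delta$. Put
$$P=16\lceil\log_2 n\rceil,\qquad w_i=\frac{16^i}{2P},\qquad h=\min\{i:w_i>\Delta\},\qquad B=Ph,\qquad \eta=\frac1{8h}.$$
The quantities $P$, $h$, $B$, and $1/\eta$ are all $\tilde O(1)$.

For $0\le i\le h$, the *regions of level $i$* are the classes of the equivalence relation $d_T(u,v)\le Pw_i$. They form a tree, with the singletons at level $0$ and $V$ at level $h$. Regions of different levels are different objects, even if they are equal as sets. Each region has a fixed node as its *manager*.

For $u\ne v$, let $\tau(u,v)=w_i$, where $i$ is the lowest level at which $u$ and $v$ share a region. Let $\tau(u,u)=0$, and define the metric $\rho=\max\{d,\tau\}$.

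**Lemma 2.1.** *We have $d\le\rho\le\Delta$ and $\mathbb E[\rho(u,v)]=O(d(u,v))$. Under $\rho$, a level-$i$ region has diameter at most $Pw_i$, and different level-$i$ regions are at distance at least $w_{i+1}$.*

*Proof.* If $\tau(u,v)=w_i$, then $d_T(u,v)>Pw_{i-1}$. Thus $\tau\le16d_T/P$, which gives the first statement. Inside a level-$i$ region, $d\le Pw_i$ and $\tau\le w_i$. Between two such regions, $\tau\ge w_{i+1}$. ∎

In Sections 3–5, **the regions are fixed and all distances refer to $\rho$**. This only overestimates our cost. We also fix an optimal offline solution for $d$, independently of the regions, in which each request moves at most one server, directly to the request. Its length under $\rho$ is denoted by $\mathrm{OPT}_\rho$.

## 3 The Distributed Carousel Protocol

### 3.1 Description of Carousel

There are $N=\min\{2k,n\}$ *stations*, always at distinct nodes. We write $N_X$ for the number of stations in a set $X$. There are also $k$ *tokens*, one for each server. A token records the node at which its server currently is. Stations and tokens are moved by messages.

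> **Algorithm 1: upon a request at node $q$.**
> 1. While $q$ has no station, perform a *trial*. If a station moves to $q$, *update the runs* and *repair the rings*.
> 2. If the station at $q$ has no token, fetch one by a *walk*.
> 3. Ask the node recorded in the token to send its server to $q$, and record $q$ in the token.

The steps are executed one after another, so message delays play no role. We now define them.

**Trials:** Draw $J\in\{1,\dots,h\}$ with $\Pr[J\ge j]=w_1/w_j$, and contact the manager of the level-$J$ region $R$ of $q$. It chooses uniformly among $N_R+1$ options: one of the stations in $R$, or nothing. A chosen station moves to $q$. We write $M$ for the total distance moved by stations. From now on, a *move* means a move of a station.

**Ranks:** Each station keeps the total distance $o$ it has moved. A move *disturbs level $i$* if it changes $\lfloor o/(\eta w_i)\rfloor$. Among the levels $0,\dots,h$, a move disturbs exactly $0,\dots,\ell$ for some $\ell\ge0$, called its *rank*.

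While a station does not disturb level $i$, it moves less than $\eta w_i$ in total, and so it stays in its level-$i$ region. At most $M/(\eta w_i)$ moves disturb level $i$. Hence
$$\sum_{\text{moves}}w_\ell=\tilde O(M).\tag{1}$$

**Runs:** Every region $R$ has a counter $\mathrm{cnt}(R)$ and a family of disjoint sequences of its stations, called *runs*. To *rebuild* a region of level $i$, do the following.

1. Discard its runs and set its counter to $0$.
2. Join two of its stations if their distance is less than $w_i$. For each connected component, compute a cyclic order whose length is at most twice the weight of a minimum spanning tree of the component.
3. If the component has at most $B$ stations and $i<h$, it becomes one *closed* run. Otherwise, cut its order into as few consecutive *open* runs of at most $B$ stations as possible.
4. Rebuild all subregions.

The first station of a run is its *leader*. The positions of its stations when the run is created are its *anchors*. A station that is in no level-$i$ run is *loose* at level $i$. Initially the stations are placed arbitrarily and the top region is rebuilt.

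**Updating the runs:** Suppose that station $s$ makes a move of rank $\ell$. For each $i\le\ell$:

- Delete the level-$i$ run containing $s$, if there is one.
- Delete any closed level-$i$ run with an anchor at distance less than $w_i/2$ from the new position of $s$. There is at most one, because anchors of different closed level-$i$ runs are at least $w_i$ apart.
- Increment the counters of the level-$i$ regions containing the old and the new position.

Then rebuild each of these regions that has $\mathrm{cnt}(R)\ge N_R/B^2$. Thus $\mathrm{cnt}(R)\le N_R/B^2$ holds between moves. At level $0$, every station always forms its own closed run, anchored at its position.

The *territory* $A(K)$ of a closed level-$i$ run $K$ is the set of nodes at distance less than $w_i/4$ from one of its anchors. Territories of the same level are disjoint, and each lies inside its region.

**Lemma 3.1.** *Let $K$ be a closed level-$i$ run, $s$ a station, and $v$ a node with $\rho(s,v)\le w_i/8$. Then $v\in A(K)$ if and only if $s\in K$.*

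*Proof.* A station in $K$ has not disturbed level $i$ since $K$ was created. It is therefore at distance less than $\eta w_i\le w_i/8$ from its anchor.

A station outside $K$ was at distance at least $w_i/2$ from all anchors of $K$ when $K$ was created, and again after each of its later moves that disturbed level $i$. So it is now at distance at least $3w_i/8$ from them. Both directions follow from the triangle inequality. ∎

**Clusters:** Two nodes belong to the same *cluster of level $i$* if they lie in the same level-$i$ region and in exactly the same territories of levels $i$ and above. The clusters form a tree whose root is $V$, at level $h$.

**Lemma 3.2.**

1. *A station and a node at distance at most $w_i/8$ lie in the same level-$i$ cluster.*
2. *All stations of a level-$i$ run lie in one level-$i$ cluster.*
3. *The territory of a closed level-$i$ run $K$ is a level-$i$ cluster, and its stations are exactly those of $K$.*

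*Proof.* Part 1 follows from Lemmas 2.1 and 3.1.

Let $K$ be a level-$i$ run, and let $K'$ be a closed run of level $j>i$ that shares a station with $K$. Rebuilding includes subregions, so $K'$ was created no later than $K$. When $K$ was created, its component was connected by steps shorter than $w_i\le w_j/8$. By Lemma 3.1, the whole component was contained in $K'$. Hence $K\subseteq K'$, which proves part 2.

If $K$ is closed, every node of $A(K)$ is within $w_i\le w_{i+1}/8$ of a station of $K$. By parts 1 and 2, $A(K)$ lies in a single cluster of level $i+1$, and so it is a cluster of level $i$. Lemma 3.1 identifies its stations. ∎

A level-$i$ cluster is *closed* if it is the territory of a closed level-$i$ run, and *open* otherwise. The leader of a closed cluster is the leader of its run. From now on we keep only the clusters that contain a station, so the leaves of the cluster tree are the stations.

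Each cluster is simulated by a node, its *host*. A closed cluster is hosted at the anchor of its leader. An open cluster is hosted by the manager of its region.

**Rings:** Let $C$ be a cluster of level $i\ge1$. Its children are partitioned into *rings* of level $i$. A ring with *hub* $D_0=C$ and *members* $D_1,\dots,D_m$ is the directed cycle $D_0\to D_1\to\dots\to D_m\to D_0$. The arc leaving $D_j$ is denoted by $a_j$. Each ring has a *period* $r$. There are three kinds of rings.

- The closed children whose leaders lie in a common level-$i$ run form a ring, in the order of that run. Its period is $w_i$.
- A closed child whose leader is loose at level $i$ forms a ring by itself. Its period is $w_i$.
- An open child $D$ forms a *private* ring by itself. Its period is $w_i\min\{1,B/n_D\}$, where $n_D$ is the value of $N_D$ when the ring was created. We will maintain $n_D/2\le N_D\le2n_D$.

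The stations *under* a ring are those in its members. A ring of the first two kinds has at most $B^2$ stations under it.

**Walks:** Each cluster $C$ holds $z(C)$ tokens and has a *clock* $U(C)$. Each arc $a$ has a *deadline* $F(a)$. Let $x(C)$ be the sum of $z$ over $C$ and its descendants. Initially the root holds all tokens, and all clocks and deadlines are $0$.

During a request at $q$, a cluster $C$ is *needy* if $z(C)<0$, or if $C$ is the leaf at $q$ and $z(C)=0$.

> **Algorithm 2: the walk.** While some cluster $C$ is needy, choose an arc $a=(C\to C')$ leaving $C$ with the smallest deadline. Let $r$ be its period, and *fire* it:
> $$U(C):=F(a),\qquad F(a):=F(a)+r,\qquad z(C):=z(C)+1,\qquad z(C'):=z(C')-1.$$

At most one cluster is needy at a time, so the walk is a single message that follows the fired arcs. Its net effect on $z$ is to move one token from the last cluster to the leaf at $q$. That token is sent directly to $q$.

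A host stores $z(C)$, $x(C)$, and, for each outgoing arc, its head, its period, and the difference $F(a)-U(C)$. This suffices for the walk. The absolute values of $U$ and $F$ are used only in the analysis.

**Repairing the rings:** We compare the old structure, before a move, with the new one, after the runs have been updated. The two roots *correspond*. Two other clusters correspond if their parents correspond and one of the following holds:

- they are the territory of the same surviving run;
- they are both open, and lie in the same region, which has not been rebuilt.

By induction from the root, an old cluster is a subset of the corresponding new one. Indeed, a territory never changes, and a region that is not rebuilt can only lose territories.

The root is *kept*. A ring is kept if its hub is kept, it occurs in both structures with corresponding members, and, if it is private, the new $N_D$ still lies in $[n_D/2,2n_D]$. The members of a kept ring are kept. Kept objects retain their data. An old or new ring is *critical* if it is not kept but its hub is. The repair has three steps.

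1. For each old critical ring, send all tokens of its members and their descendants to its hub. Discard the ring and everything below it.
2. Create each new critical ring and everything below it, without tokens. Set all their clocks and deadlines to the clock of the hub.
3. Go through the kept clusters from the bottom up. If $x(D)>N_D$, *trim* $D$: send one token from $D$ to its parent, and subtract the period of the ring containing $D$ as a member from the clocks of $D$ and its descendants, and from the deadlines of all arcs leaving them.

The subtraction in step 3 changes no stored difference, so it needs no messages. Section 5.2 describes how the managers carry out the remaining work.

### 3.2 Correctness of Carousel

**Theorem 3.3.** *With probability $1$, every request is served after finitely many messages.*

We say that the structure is *at rest* when no walk, update, or repair is in progress.

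**Lemma 3.4.** *Every trim can be carried out, and the following invariants hold.*

- (I1) *$U(C)\le F(a)\le U(C)+r$ for each arc $a$ of period $r$ leaving $C$.*
- (I2) *$F(a_j)-F(a_{j-1})=r\,x(D_j)$ for each member $D_j$ of a ring of period $r$.*
- (I3) *At rest, $z(C)\ge0$ and $x(C)\le N_C$ for every cluster $C$.*

*Only open clusters that lost the moved station are trimmed.*

*Proof.* The invariants hold initially. Firing preserves (I1), because the smallest deadline is chosen. Firing $a_j$ increases $x(D_j)$ by one if $j\ge1$, and decreases $x(D_{j+1})$ by one if $j<m$. It changes no other value of $x$, so it preserves (I2).

Consider a completed walk and a cluster $C$ whose value $x(C)$ increased. The walk started in the subtree of $C$ and ended outside it. The only arc out of this subtree starts at $C$, so $C$ was needy at some point. Hence either $C$ is the requested leaf and $x(C)=1$, or $z(C)=0$ at the end. Induction from the leaf upwards gives $x(C)\le N_C$.

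Steps 1 and 2 of a repair preserve $x$ on kept clusters, and the new rings satisfy (I1) and (I2). A kept cluster can lose only the moved station, so $x(D)\le N_D+1$. If equality holds, $D$ is neither the root nor closed, since those clusters keep their stations. Thus $D$ has a private ring. Its children already satisfy (I3), so $z(D)\ge x(D)-N_D=1$. The trim decreases $x(D)$ by one and $F(a_1)-F(a_0)$ by $r$. It restores (I3) and preserves (I1) and (I2). ∎

Let $y(C)$ be the number of offline servers in $C$. For a number $\theta$, define the *ceilings*
$$Q(V)=\theta,\qquad Q(D_j)=Q(D_0)+r\,\big(y(D_1)+\dots+y(D_j)\big)\quad\text{in each ring.}$$
Initially $\theta=0$. For a request at $q$, we let the offline solution act between steps 1 and 2 of Algorithm 1. When it moves a server from $p$ to $q$, we increase $\theta$ by $137\rho(p,q)$.

**Lemma 3.5.** *We always have $U(C)\le Q(C)$ for all clusters $C$. In particular, $U(V)\le137\,\mathrm{OPT}_\rho$.*

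*Proof.* This holds initially. We check the three kinds of changes.

*Repair.* Kept clusters can only grow and kept rings retain their periods, so the ceilings of kept clusters do not decrease. A new cluster receives the clock of a kept ancestor, and its ceiling is at least that of the ancestor. Trimming only lowers clocks.

*Offline move.* There is a station at $q$. By Lemma 3.2, a level-$j$ cluster that contains $p$ but not $q$ has $w_j<8\rho(p,q)$. It is a member of a ring of period at most $w_{j+1}$. Summed over the levels, these periods amount to at most $128\cdot\frac{16}{15}\rho(p,q)\le137\rho(p,q)$. Hence no ceiling decreases.

*Firing.* Suppose that every arc leaving $C$ has a deadline greater than $Q(C)$. We show that $C$ is not needy. If $C$ is the member $D_j$ of a ring, then (I1), (I2), and the induction hypothesis give
$$r\,x(C)=F(a_j)-F(a_{j-1})>Q(D_j)-Q(D_{j-1})-r=r\,(y(C)-1).$$
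By integrality, $x(C)\ge y(C)$. This also holds for the root, where both numbers equal $k$. For each ring with hub $C$, we similarly have
$$r\sum_{j=1}^m x(D_j)=F(a_m)-F(a_0)<Q(D_m)+r-Q(C)=r\Big(1+\sum_{j=1}^m y(D_j)\Big).$$
Thus $\sum_jx(D_j)\le\sum_jy(D_j)$. Summing over the children $D$ of $C$ gives
$$z(C)\ge y(C)-\sum_D y(D)\ge0.$$
For the leaf at $q$, we obtain $z(C)\ge y(C)\ge1$. So a needy cluster has an outgoing deadline at most $Q(C)$, and firing preserves the inequality. ∎

*Proof of Theorem 3.3.* Each trial succeeds with probability at least $\Pr[J=h]/2$. During a walk the ceilings are fixed, and they bound the deadlines by (I1) and Lemma 3.5. Each firing increases a deadline by its period, so the walk ends. Step 3 of Algorithm 1 then brings a server to $q$. ∎

## 4 Analysis in a Nutshell

Define the *load* $\lambda(a)$ of an arc as the distance between the hosts of its ends, divided by its period. Firing $a$ costs $\lambda(a)$ times the increase of $F(a)$. The analysis rests on three facts.

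1. **Stations are cheap.** They move a total distance $M=\tilde O(\mathrm{OPT}_\rho+k\Delta)$ in expectation, and all updates and repairs cost $\tilde O(M)$.
2. **The root clock is accurate.** It advances by $O(\mathrm{OPT}_\rho)$, with no logarithmic loss. This is Lemma 3.5.
3. **The total load is $O(k)$.** A spanning-tree edge of length $\delta$ contributes about $\delta/w_i$ at each level with $w_i>\delta$, and these contributions sum to a constant. A detour to a manager has load up to $P$, but only about one station in $B$ needs one.

If the structure never changed, facts 2 and 3 would bound the cost of the walks by $O(k)\,\mathrm{OPT}_\rho$ plus a constant. The structure does change, and its levels are built from station positions at different times. We handle this with a potential function that a move changes by only a polylogarithmic multiple of the size of the repair. As a result, $M$ is never multiplied by $k$.

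## 5 Analysis

### 5.1 Cost of the Stations

**Lemma 5.1.** *Both $\mathbb E[M]$ and the expected cost of all trials are $\tilde O(\mathrm{OPT}_\rho+k\Delta)$.*

*Proof.* If $N=n$, there are no trials, so assume $N=2k$. Put $W_0=0$, $W_j=w_j$ for $j\ge1$, and $e_i=W_{i+1}-W_i$. Let $H_m$ be the $m$-th harmonic number, with $H_0=0$. Let $N_i(v)$ be the number of stations in the level-$i$ region of $v$. Define
$$\Psi=\sum_{v}\ \sum_{i=0}^{h-1}e_i\,\big(H_N-H_{N_i(v)}\big),$$
where $v$ ranges over the positions of the $k$ offline servers. Then $0\le\Psi\le kw_hH_N$. An offline move from $p$ to $q$ increases $\Psi$ by at most $H_N\tau(p,q)$. In this proof, the offline solution serves each request before the trials begin.

Consider a trial at $q$. Write $p_j=\Pr[J=j]$ and $m_j=N_j(q)+1$, so that $p_0=0$, $m_0=1$, and $m_h=2k+1$. Fix an offline server at $v$, and let $l$ be the lowest level at which $v$ and $q$ share a region.

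For $i<l$, the number $N_i(v)$ decreases with probability $\sum_{j\ge l}p_jN_i(v)/m_j$. Its harmonic number then drops by $1/N_i(v)$. For $i\ge l$, it increases with probability $\sum_{j>i}p_j(m_j-m_i)/m_j$. Its harmonic number then rises by $1/m_i$. The expected change of the term of $v$ is therefore at most
$$W_l\sum_{j\ge l}\frac{p_j}{m_j}-\sum_{l\le i<j}e_ip_j\Big(\frac1{m_i}-\frac1{m_j}\Big)
=\sum_{j=l}^h\frac{p_jW_j}{m_j}-\sum_{i=l}^{h-1}\frac{e_i\Pr[J>i]}{m_i}.$$
For $1\le j<h$, we have $p_jW_j=e_j\Pr[J>j]=\frac{15}{16}w_1$. Also $p_hW_h=e_0=w_1$. So the right-hand side equals $w_1/(2k+1)$ if $v\ne q$, and $w_1/(2k+1)-w_1$ if $v=q$.

Some offline server is at $q$, so each trial decreases $\Psi$ by at least $w_1/2$ in expectation. The expected cost of a trial, including the distance moved, is $O(P\sum_jp_jw_j)=O(Phw_1)$. Summing gives a total of $O(PhH_N)(\mathrm{OPT}_\rho+kw_h)$, and $w_h\le16\Delta$. ∎

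### 5.2 Cost of the Repairs

Consider a move of rank $\ell$. A station is *affected at level $i$* if, for some $j\ge i$, one of the following holds:

- it is the moved station and $j\le\ell$;
- it belonged to a level-$j$ run that is deleted;
- it lies in a level-$j$ region that is rebuilt.

No station is affected above level $\ell$. A station that is not affected at level $i$ has the same runs of levels $i$ and above before and after the move. Its old and new clusters at these levels therefore correspond.

Let $\alpha_i$ be the number of stations affected at level $i$. Let $\beta_i$ be the number of stations under old critical level-$i$ rings, plus the number under new ones. The *size* of the move is
$$\sigma=\sum_i(\alpha_i+\beta_i)\,w_i.$$
We have $w_\ell\le\sigma$. The length of the move is at most $2w_\ell$, since it is less than $\eta w_{\ell+1}$ if $\ell<h$, and less than $w_h$ in any case.

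**Lemma 5.2.** *The sizes of all moves sum to $\tilde O(M)$. Moreover, the level-$i$ region of any critical level-$i$ ring contains, before or after the move, a station affected at level $i-1$. In particular, $i\le\ell+1$.*

*Proof.* A move deletes at most two runs per level. Together with the moved station, they contribute $O(Bw_\ell)$ to $\sum_i\alpha_iw_i$. A level-$j$ region whose counter triggers a rebuild contributes at most $2N_Rw_j\le2B^2\,\mathrm{cnt}(R)\,w_j$, including its subregions. Its counter is then reset. Each move adds at most two to the counters of each level $j\le\ell$. By (1), the sum of $\sum_i\alpha_iw_i$ over all moves is $\tilde O(M)$.

It remains to bound the sum of $\beta_i$ over all moves by $O(B^2)$ times the sum of $\alpha_{i-1}$. In the rest of the proof, "affected" refers to level $i-1$. There are three cases for a critical level-$i$ ring.

*The ring has closed members.* It is defined by a level-$i$ run or by a loose station, which we call its source. Consider the old and new rings with this source. If no leader of their members is affected, both rings exist and their hubs and members correspond, so the ring would be kept. Hence some leader is affected. An affected station leads at most one old and one new cluster of level $i-1$. So there are at most $4\alpha_{i-1}$ such rings, each with at most $B^2$ stations under it.

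*The ring is private, and its member has no corresponding cluster in the other structure.* Then every station under it is affected.

*The ring is private, and it is replaced, or is the replacement, because $N_D$ left $[n_D/2,2n_D]$.* Let $\nu$ count the times a station entered or left $D$ since the old ring was created. Then $\nu\ge n_D/2$, so the old and new values of $N_D$ are both at most $n_D+\nu\le3\nu$. Each entry or exit involves a station affected in that move, and at least one occurs in the present move. In one move, a station leaves at most one cluster of level $i-1$ and enters at most one.

The three cases give the required bound, and each exhibits an affected station in the region of the ring. ∎

**Lemma 5.3.** *The update and repair after a move can be implemented at cost $O(P\sigma)$. The same bound holds for the total distance that tokens travel during the repair.*

*Proof.* For each level, a station has an entry recording its run, the type of the run, its place in the run, and its anchor, or else that it is loose. A level-$i$ manager stores its counter and the values $n_D$ of its rings. For each station in its region, it also stores the subregion containing the station and the entries of levels $i-1$ and above.

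These data determine the level-$i$ clusters in the region, their children, the hosts, and the rings. They also let the manager reach any of its stations down the region tree at cost $O(Pw_i)$. A station's data at this manager change only if the station is affected at level $i-1$.

For each station affected at level $j$, mark its old and new regions of levels at most $j+1$. For each station under a critical level-$i$ ring, mark its regions of levels at most $i$. Every deleted run and every region that triggers a rebuild belongs to the old or new region of the moved station at its level. Together with Lemma 5.2, this shows that the marked regions form a connected subtree. A depth-first traversal of their managers costs $O(P\sigma)$.

A constant number of traversals suffices. They delete runs and update counters, collect the positions in the rebuilt regions, distribute the new entries, determine from the top down what is kept, and perform the three repair steps.

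During a traversal, a level-$i$ manager contacts each host involved at cost $O(Pw_i)$. At any one level, the number of clusters below a critical ring is at most the number of stations under it. By (I3), the same bound holds for the tokens collected from it. There is at most one trim per level, and none above level $\ell$. These costs also sum to $O(P\sigma)$. ∎

### 5.3 Load of the Rings

For a set $S$ of stations and $1\le j\le h$, define
$$\kappa_j(S)=\min_{\mathcal F}\Big(\text{number of trees of }\mathcal F+\frac{\rho(\mathcal F)}{w_j}\Big).$$
Here $\mathcal F$ ranges over the forests in the metric $(V,\rho)$ whose vertices include the positions of $S$, and $\rho(\mathcal F)$ is the total edge length. Put $\kappa_{h+1}=0$. For a region $R$, we write $\kappa_j(R)$ for the value on its current stations. We use three properties.

- (K1) $0\le\kappa_{j+1}(S)\le\kappa_j(S)\le|S|$.
- (K2) Adding or removing a station changes $\kappa_j$ by at most $1$. Moving a station by $\delta$ changes it by at most $\delta/w_j$, since either position can be attached to the other.
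- (K3) If $j\le i+1$, then $\kappa_j$ is additive over the level-$i$ regions. Indeed, an edge between two of them has length at least $w_j$, and deleting it does not increase the objective. In particular, $\kappa_1(S)=|S|$.

Let $R$ be a region of level $i\ge1$. The *arcs of $R$* are the arcs of the level-$i$ rings whose hubs lie in $R$. Let $\lambda(R)$ be their total load.

**Lemma 5.4.** *There is an absolute constant $c_0$ such that, at rest,*
$$\lambda(R)\le b(R):=c_0\big(\kappa_i(R)-\kappa_{i+1}(R)+N_R/h\big).$$

*Proof.* We first bound the load of the detours. Consider any region $R'$. Each increment of its counter makes at most $2B$ of its stations loose, so at most $2N_{R'}/B$ are loose. At its last rebuild it had at most $N_{R'}+\mathrm{cnt}(R')\le2N_{R'}$ stations. So it has at most $4N_{R'}/B$ open runs, plus possibly one if it is the top region.

Each open cluster of level $i-1$ contains a loose station or an entire open run of that level, by Lemma 3.2. Hence $R$ contains at most $6N_R/B$ such clusters.

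An arc of $R$ has length at most $Pw_i$. The private ring of $D$ therefore has load at most $2P(1+2N_D/B)$. The ring of a loose leader has load at most $2P$. So do the two arcs at the hub in the ring of an open run. All these loads sum to $O(PN_R/B)=O(N_R/h)$. The possible extra open run at level $h$ adds at most $2\le2\kappa_h(V)$, because $\Delta<w_h$.

The remaining arcs follow the cyclic orders computed at the last rebuild of $R$, skipping some stations. Let $L$ be the total length of those orders. The host of each member is within $2\eta w_i$ of the level-$i$ anchor of its leader. For a closed run, the hub is hosted at the first anchor of the order. By the triangle inequality, these arcs have total load at most $L/w_i+4\eta N_R$.

Let $S_0$ be the stations of $R$ at that rebuild, in their positions at that time, and let $\mathcal F$ attain $\kappa_i(S_0)$. Two stations at distance less than $w_i$ lie in the same tree of $\mathcal F$, since joining their trees would otherwise lower the objective. Thus every component lies in one tree.

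The stations in a tree of $\mathcal F$ have a minimum spanning tree of at most twice its length. By Kruskal's algorithm, that spanning tree contains a minimum spanning tree of each of their components. Hence $L\le4\rho(\mathcal F)$. Using $\mathcal F$ to bound $\kappa_{i+1}(S_0)$ from above, we get
$$\kappa_i(S_0)-\kappa_{i+1}(S_0)\ge\frac{15}{16}\cdot\frac{\rho(\mathcal F)}{w_i}\ge\frac{L}{5w_i}.$$

Among the stations that were in $R$ then or are in $R$ now, at most $\mathrm{cnt}(R)$ have disturbed level $i$ in between. Each of the others has moved less than $\eta w_i$. By (K2), replacing $S_0$ with the current stations changes the left-hand side by $O(\mathrm{cnt}(R)+\eta N_R)=O(N_R/h)$. ∎

Let $\bar b(R)$ be the sum of $b$ over $R$ and all regions of level at least $1$ below it. By (K3), this sum telescopes:
$$\bar b(R)=c_0\big((1+i/h)N_R-\kappa_{i+1}(R)\big).\tag{2}$$
In particular, $b(R)\le\bar b(R)\le2c_0N_R$, and the top region has $\bar b(V)=2c_0N$.

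### 5.4 Total Cost of the Walks

Write $U(s)$ for the clock of the leaf of station $s$.

**Lemma 5.5.** *At rest, all clocks in the subtree of a level-$i$ cluster $C$, and all deadlines of rings with hubs in that subtree, are within $\tilde O(w_i)$ of $U(C)$. For a level-$i$ region $R$, the clocks of its stations and the deadlines of its arcs are within $\tilde O(w_i)$ of each other.*

*Proof.* For a level-$j$ ring, the period times the number of stations under it is $O(B^2w_j)$. For a private ring, this uses $N_D\le2n_D$. By (I1)–(I3), all clocks and deadlines on the ring differ by $O(B^2w_j)$. Summing over the levels gives the first claim.

Let $j$ be the least level with $w_j\ge8Pw_i$, or $j=h$ if there is none. By Lemma 3.2, all stations of $R$ lie in one level-$j$ cluster. Since $w_j=O(Pw_i)$, the second claim follows from the first. ∎

For a region $R$ that contains a station, let $\bar U(R)$ be the average of $U(s)$ over its stations. Sums over regions below range over such regions of levels $1,\dots,h$. Define
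$$\Phi=\sum_a\lambda(a)F(a)+\sum_R\big(b(R)-\lambda(R)\big)\bar U(R).\tag{3}$$
By Lemma 5.4 and (2), the coefficients are nonnegative and sum to $2c_0N$. Clocks do not decrease during a walk. So **a walk increases $\Phi$ by at least its length**.

**Lemma 5.6.** *A move of size $\sigma$, together with its update and repair, changes $\Phi$ by $\tilde O(\sigma)$.*

*Proof.* Let the move have rank $\ell$ and length $\delta$, so that $\delta\le2w_\ell\le2\sigma$. Let $R_a$ be the region of arc $a$, and let $R^+$ be the parent of region $R$. Summation by parts turns (3) into
$$\Phi=\sum_a\lambda(a)\big(F(a)-\bar U(R_a)\big)+\sum_{R\text{ below level }h}\bar b(R)\big(\bar U(R)-\bar U(R^+)\big)+2c_0N\,\bar U(V).\tag{4}$$
By Lemma 5.5, each difference in (4) that belongs to level $i$ is $\tilde O(w_i)$ in absolute value, both before and after the move. Also, the load of any ring is $O(P)$ times the number of stations under it. We bound each possible change in (4).

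*Arcs that are not kept.* They lie in critical rings or below them. For a critical level-$i$ ring, their terms total $\tilde O(w_i)$ per station under it. This gives $\tilde O(\sigma)$.

*Deadlines of kept arcs.* The loads of these arcs do not change, and their deadlines change only through trims. A trim of a level-$i$ cluster $D$ subtracts a period $r$ with $rN_D\le2Bw_{i+1}$. The arcs concerned have total load $O(PhN_D)$. There is at most one trim for each level $i\le\ell$, so the total change is $\tilde O(w_\ell)$.

*Averages.* We first show that the absolute changes of the clocks $U(s)$ sum to $\tilde O(\sigma)$. Trims contribute $\tilde O(w_\ell)$, by the bound on $rN_D$.

An unmoved station whose leaf is not kept lies under an old critical ring, say of level $i$. The hub of this ring is kept and contains the station before and after the move. At both times, $U(s)$ is within $\tilde O(w_i)$ of the clock of the hub, and that clock changes only through trims. The same argument applies to the moved station and its cluster of level $\min\{\ell+1,h\}$, which is kept by Lemma 5.2. This proves the bound on the clocks.

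If a region has the same stations before and after the move, then $N_R$ times the change of $\bar U(R)$ is the sum of the changes of their clocks. Suppose instead that a level-$i$ region gains or loses the moved station, and has stations at both times. Then there is an additional error of $\tilde O(w_i)$, by Lemma 5.5, and $w_{i+1}\le\delta$ by Lemma 2.1. Thus the absolute changes of the averages, weighted by $N_R$, sum to $\tilde O(\sigma)$. The coefficients of $\bar U(R)$ in (4) have absolute sum $O(N_R)$, so the effect on $\Phi$ is $\tilde O(\sigma)$.

*The coefficients $\bar b(R)$.* If a level-$i$ region contains both ends of the move, (2) and (K2) show that $\bar b(R)$ changes by $O(\delta/w_{i+1})$. If it contains exactly one end, $\bar b(R)$ changes by $O(1)$, and $w_{i+1}\le\delta$. This includes the regions whose term appears or disappears. In both cases the effect is $\tilde O(\delta)$. At most $2h$ regions are involved. ∎

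**Lemma 5.7.** *The total length of all walks is $O(k)\,\mathrm{OPT}_\rho+\tilde O(M+k\Delta)$.*

*Proof.* Initially $\Phi=0$. At the end, (3) and Lemmas 5.5 and 3.5 give
$$\Phi\le2c_0N\big(U(V)+\tilde O(\Delta)\big)\le O(k)\,\mathrm{OPT}_\rho+\tilde O(k\Delta).$$
By Lemmas 5.6 and 5.2, the moves decrease $\Phi$ by $\tilde O(M)$ in total. Each walk increases $\Phi$ by at least its length. ∎

### 5.5 DSMS on General Networks

*Proof of Theorem 1.1.* The protocol samples the regions during its setup and then runs Algorithm 1. It is correct by Theorem 3.3.

Lemma 5.1 bounds the cost of the trials. Updates and repairs cost $\tilde O(M)$, by Lemmas 5.2 and 5.3. Lemma 5.7 bounds the walks, and delivering a token costs at most the length of its walk.

In step 3 of Algorithm 1, the message and the server each travel the distance between $q$ and the node recorded in the token. The token has traveled at least this far since it was last used, or since it left the server's initial position during setup. So step 3 costs at most twice the movement of tokens, which has already been bounded.

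For fixed regions, the expected cost apart from the setup is therefore
$$O(k)\,\mathrm{OPT}_\rho+\tilde O(\mathrm{OPT}_\rho+k\Delta).$$
The requests and the offline solution are independent of the regions. By Lemma 2.1, $\mathbb E[\mathrm{OPT}_\rho]=O(\mathrm{OPT})$, and the theorem follows. ∎

## 6 Lower Bound

*Proof of Theorem 1.2.* Fix a set $X$ of $k+1$ nodes that contains the initial server positions. The requests come in phases. In each phase, choose $v\in X$ uniformly and independently. Then perform $k$ rounds, each of which requests the nodes of $X\setminus\{v\}$ in a fixed order. An offline solution pays at most $1$ per phase.

Count a server transfer as a message. The scheduler delivers messages in the order in which they were sent, and invokes the next request when none is in transit. Fix the random choices of the protocol and its state at the start of a phase.

Consider a reference execution in which each of the $k$ rounds requests all of $X$. At the start of each round, some node of $X$ has no server. So this execution sends at least $k$ messages. Its first $\lfloor k/4\rfloor$ messages have at most $k/2$ senders and receivers in total.

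With probability at least $1/2$, the node $v$ is not among them. In that case, omitting the requests at $v$ does not change these messages, because $v$ takes no step until it receives a message. Each phase thus costs at least $\lfloor k/4\rfloor/2$ in expectation. Averaging over the request sequences and letting the number of phases grow proves the theorem. ∎

Corollary 1.3 follows from Theorems 1.1 and 1.2, since polynomially bounded weights give $\log(n\Delta)=O(\log n)$.
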